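# A SQUARE-ROOT GAIN FROM CLAUSE PREDICTIONS FOR MAX-E3SAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Max-E3SAT in the clause prediction model. Every clause reports one bit for each of its variables, and the bit matches a fixed optimal assignment with probability $(1+\varepsilon)/2$. The best previous approximation factor in this model was $7/8+\Omega(\varepsilon^2/\log(1/\varepsilon))$. We give a polynomial-time algorithm with factor $7/8+\Omega(\sqrt\varepsilon)$. It handles arbitrary clause weights and does not need to know $\varepsilon$. With a single noisy bit per variable (label advice), the same method achieves $7/8+\Omega(\varepsilon)$. This disproves the conjecture that weak label advice cannot beat $7/8$.

We also prove two limitations for clause advice. Algorithms that are low-degree polynomials of their input cannot exceed $7/8+O(\sqrt\varepsilon)$, even when the degree is a small constant times the number of variables. Under an exponential-time hypothesis for random 3SAT, no polynomial-time algorithm exceeds $7/8+O(\varepsilon^{1/3})$.

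## 1 INTRODUCTION

A learning-augmented algorithm receives an unreliable prediction together with its input. For NP-hard optimization, the prediction is often a noisy copy of an optimal solution. Cohen-Addad et al. (2024) and Ghoshal et al. (2025) showed that such predictions can help with constraint satisfaction problems even when they are barely better than coin flips.

Max-E3SAT is a basic test of this idea. The input is a list of disjunctions of three literals, and the goal is to satisfy as many as possible. A random assignment has approximation factor $7/8$, and any larger constant is NP-hard to achieve (Håstad, 2001). An algorithm that does better must therefore owe its gain to the predictions.

Anonymous (n.d.) introduced clause predictions for this problem and obtained a gain of $\Omega(\varepsilon^2/\log(1/\varepsilon))$. They showed that their own algorithm gains at most $O(\sqrt\varepsilon)$. Their work leaves three questions open.

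**Question 1:** *Which power of $\varepsilon$ can be gained from clause predictions?*

**Question 2:** *Is one noisy bit per variable already enough to beat $7/8$?*

**Question 3:** *What limits apply to algorithms designed in other ways?*

We improve the exponent in Question 1 from $2$ to $1/2$, answer Question 2 affirmatively, and give two partial answers to Question 3.

### 1.1 Our Contributions and Discussion of Results

Fix an optimal assignment $x^*\in\{\pm1\}^n$ and a parameter $\varepsilon\in(0,1]$.

**Definition 1.1 (Label Advice).** *For each variable $i$ we receive a bit $\tilde x_i\in\{\pm1\}$ with mean $\varepsilon x_i^*$. These bits are independent.*

**Definition 1.2 (Clause Advice).** *For each clause $C$ and each variable $i$ of $C$ we receive a bit $\tilde x_i(C)\in\{\pm1\}$ with mean $\varepsilon x_i^*$. The advice of different clauses is mutually independent.*

Our algorithm allows any dependence among the three bits of one clause. Our lower bounds hold even when all bits are independent.

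**Contributions Towards Question 1.** Our main theorem is the following.

**Theorem 1.3.** *There is a randomized polynomial-time algorithm that, given a weighted Max-E3SAT formula and Clause Advice with parameter $\varepsilon$, finds an assignment with expected approximation factor at least $7/8+c\sqrt\varepsilon$. Here $c>0$ is an absolute constant. The algorithm is not given $\varepsilon$, and its running time bound does not depend on $\varepsilon$.*

The proof gives $c=10^{-7}$, which we have not tried to optimize. For small $\varepsilon$ the gain is much larger than the bias of an individual prediction. The $O(\sqrt\varepsilon)$ bound of Anonymous (n.d., Theorem 1.5) shows that no sharper analysis of their algorithm could exceed this order.

**Contributions Towards Question 2.** Anonymous (n.d., Section 3) conjectured that label advice gives no improvement over $7/8$ when $\varepsilon$ is a sufficiently small constant. The conjecture is false.

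**Theorem 1.4.** *There is a randomized polynomial-time algorithm that, given a weighted Max-E3SAT formula and Label Advice with parameter $\varepsilon$, finds an assignment with expected approximation factor at least $7/8+10^{-5}\varepsilon$. Pairwise independence of the advice suffices.*

A gain linear in $\varepsilon$ was known for the stronger subset advice model, which reveals each variable without error with probability $\varepsilon$ (Attias et al., 2025).

**Contributions Towards Question 3.** Once the variables of each clause are fixed, the input consists of the signs of the literals and the advice bits. We say that an algorithm has *degree $D$* if the following holds for every such choice of variables: the expected product of any three output bits, over the algorithm's own randomness, is a polynomial of degree at most $D$ in these inputs.

There is no restriction on running time. For example, each output bit may be computed from shared randomness and $D/3$ adaptive queries to the signs and the advice.

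**Theorem 1.5.** *Fix $\varepsilon\le1/100$ and let $n$ be sufficiently large. For every algorithm of degree at most $\varepsilon^2n/10$ in the Clause Advice model, there are an unweighted formula on $n$ variables and a satisfying assignment $x^*$ for which the expected approximation factor is at most $7/8+3\sqrt\varepsilon$.*

This is evidence that $1/2$ is the right exponent, but it does not prove so for all efficient algorithms. The class excludes Gaussian elimination, and we do not claim that it contains semidefinite programming.

For general algorithms we prove a weaker, conditional bound. Say that a randomized algorithm *refutes density $d$* if, among E3SAT formulas with $n$ variables and $dn$ clauses:

- it accepts each satisfiable formula with probability at least $2/3$;
- it rejects a uniformly random formula with probability $1-o(1)$.

**Theorem 1.6.** *Assume there is $c_0>0$ such that, for every sufficiently large constant $d$, density $d$ cannot be refuted in time $\exp(c_0n/d^2)\,\mathrm{poly}(n)$. Then there is a constant $\Lambda$ such that, for all sufficiently small $\varepsilon$, no polynomial-time algorithm in the Clause Advice model has expected approximation factor $7/8+\Lambda\varepsilon^{1/3}$.*

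The assumption is an exponential-time form of the random 3SAT hypothesis of Feige (2002). It is much stronger than $P\ne NP$. Its scale $n/d^2$ is that of the known sum-of-squares degree lower bounds (Kothari et al., 2017; Zhu et al., 2026).

**Organization.** Section 1.2 explains the ideas and Section 1.3 fixes notation. Section 2 presents the algorithm and states its lemmas, and Section 3 lists open problems. Appendix A discusses further related work, and Appendix B collects auxiliary facts. Appendix C proves Theorems 1.3 and 1.4 from the lemmas, which are proved in Appendix D. Appendices E and F prove Theorems 1.5 and 1.6.

### 1.2 Technical Overview

Suppose for now that every variable occurs in $d$ clauses. A majority vote predicts each variable with bias $\beta\approx\min(1,\varepsilon\sqrt d)$. Anonymous (n.d.) use the vote only when it is almost surely correct, which requires $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$. Below that threshold they use the $\Omega(1/d)$ gain of Håstad (2000).

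We keep the split into frequent and infrequent variables, but replace both halves. We gain $\Omega(\beta)$ from a vote of any bias $\beta$, and $\Omega(1/\sqrt d)$ without the vote. The two gains balance at $d=1/\varepsilon$, where both have order $\sqrt\varepsilon$.

**From clauses to parities.** Either a semidefinite program (SDP) already beats $7/8$, or almost every clause has an odd number of true literals under $x^*$. This is a worst-case counterpart of the connection between 3SAT and 3XOR used by Feige (2002). In the second case, $x^*$ nearly maximizes the cubic part of the objective.

**A gain linear in the bias.** Substituting the prediction into all three arguments of the cubic part gains only $\beta^3$. We substitute it into one argument. What remains is a bilinear form whose value at $(x^*,x^*)$ has order $\beta$, and it can be optimized through Grothendieck's inequality. Khot & Naor (2008) used this approach for Max-3-Lin, with a random vector in place of the prediction.

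For 3SAT there is an additional obstacle: rounding could make the quadratic part of the objective very negative. We add to the SDP a penalty for violating the parity equations. This penalty also controls the quadratic part after the rounding of Krivine (1979) and Alon & Naor (2006).

**Correlations yield predictions.** For infrequent variables we use a smooth version of the greedy step that Barak et al. (2015) designed for Max-3XOR. It gains $\Omega(1/\sqrt d)$ on the cubic part. However, the greedy values can be correlated, so the quadratic part may again cancel the gain.

We bound the correlation of two variables by a weighted count of closed walks. Each such walk is also a derivation of the product of those two variables from the parity equations. If the two variables share a clause, the derivation determines the third variable of that clause. Thus large correlations let us compute a prediction from the formula itself, and we pass that prediction to the same SDP.

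### 1.3 Preliminaries and Notation

A formula $\phi$ has $n$ variables and $m$ clauses, each on three distinct variables. Clauses may repeat. They have positive weights $w_C$ with $\sum_Cw_C=1$, and $\mathrm{val}(x)$ is the weight satisfied by $x\in\{\pm1\}^n$. The literal of variable $i$ in $C$ is $s_{C,i}x_i$, where $s_{C,i}=\pm1$ and the value $1$ means true. Put $s_C=\prod_{i\in C}s_{C,i}$. **In any sum over $i\in C$, the letters $j,k$ denote the other two variables of $C$.**

Let $occ(i)$ be the number of clauses containing $i$, and let $w_i$ be their total weight, so $\sum_iw_i=3$. The algorithm ignores unused variables, so we take $w_i>0$. Write $w(U)=\sum_{i\in U}w_i$, $\langle y,x\rangle_w=\sum_iw_iy_ix_i$ and $x^S=\prod_{i\in S}x_i$.

A clause is *even* if $x^*$ makes zero or two of its literals true. Equivalently, $s_C(x^*)^C=-1$. The analysis uses three quantities that the algorithm does not know:

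- $\eta=1-\mathrm{val}(x^*)$;
- $\theta$, the total weight of the even clauses;
- $\theta_i$, the weight of the even clauses containing $i$, so that $\sum_i\theta_i=3\theta$.

## 2 ALGORITHM FOR MAX-E3SAT WITH CLAUSE ADVICE

This section describes the subroutines and states their guarantees. The proofs are in Appendix D.

Expanding the clause indicators gives the multilinear polynomial $F=8\,\mathrm{val}-7=L+Q+T$, where

$$L(x)=\sum_Cw_C\sum_{i\in C}s_{C,i}x_i,\qquad Q(x)=-\sum_Cw_C\sum_{i\in C}s_{C,j}s_{C,k}x_jx_k,\qquad T(x)=\sum_Cw_Cs_Cx^C.$$

Since $|y_jy_k|\le(y_j^2+y_k^2)/2$, every real vector $y$ satisfies

$$|Q(y)|\le\langle y,y\rangle_w.\tag{1}$$

Let $T_S$ be the coefficient of $x^S$ in $T$. Define

$$H=L+Q,\qquad \mathcal T(u,v,z)=\sum_{(i,a,b)\text{ distinct}}T_{\{i,a,b\}}\,u_iv_az_b.$$

By multilinearity, a point of $[-1,1]^n$ can be rounded to $\{\pm1\}^n$ one coordinate at a time without decreasing $F$. Our algorithm therefore collects a *pool* of fractional points and rounds the best one. The pool initially contains $0$. Let

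$$\Delta=\mathbb E\Big[\max_{x\text{ in the final pool}}F(x)\Big]\ \ge 0,$$

where the expectation covers the advice and the algorithm's randomness. Every lemma below holds for any algorithm that makes the stated call.

Points enter the pool in two ways:

- SCALE$(v)$ adds $-v$, $v/2$ and $v/3$.
- MIX$(u,v,z)$ adds the four points $(\sigma u+\sigma'v+\sigma\sigma'z)/3$ with $\sigma,\sigma'\in\{\pm1\}$.

The second operation is a form of the decoupling used by Khot & Naor (2008).

**Lemma 2.1.** *Let $u,v,z\in[-1,1]^n$ be random vectors, possibly dependent.*

*(a) If* SCALE$(v)$ *is called, then $\mathbb EH(v)\le3\Delta$ and $\mathbb EQ(v)\ge2\,\mathbb EH(v)-7\Delta$.*

*(b) If* MIX$(u,v,z)$ *is called, then $\mathbb E[\mathcal T(u,v,z)+3Q(u)+3Q(v)+3Q(z)]\le27\Delta$.*

Let $\mathcal E$ be the set of positive semidefinite matrices indexed by $\{0,\dots,n\}$ with unit diagonal. For $X\in\mathcal E$ define

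$$e_{C,i}(X)=s_{C,i}X_{0i}-s_{C,j}s_{C,k}X_{jk},\qquad V(X)=\sum_Cw_C\sum_{i\in C}|e_{C,i}(X)|.$$

The convex function $V$ measures how far $X$ is from giving every clause odd parity.

The subroutine PARITY finds $X\in\mathcal E$ maximizing

$$\sum_Cw_C\sum_{i\in C}e_{C,i}(X)-V(X)/6.$$

It samples the signs $\xi_0,\dots,\xi_n$ of a centered Gaussian vector with covariance $(X+I)/2$. It then calls SCALE$(\xi_0\cdot(\xi_1,\dots,\xi_n))$.

**Lemma 2.2.** *If* PARITY *is called, then $\theta\le8\eta+10\Delta$.*

The next subroutine converts a prediction $y\in[-1,1]^n$ into good points. Square brackets mean that a function is applied entrywise.

> **Algorithm 1** FOLLOW$(y)$
>
> 1. Find $X\in\mathcal E$ maximizing $\sum_iw_iy_iX_{0i}-11V(X)$.
> 2. Sample the signs $(\xi_0,\dots,\xi_n,\xi'_0,\dots,\xi'_n)$ of a centered Gaussian vector with covariance
> $$\begin{pmatrix}\sinh[X/2]&\sin[X/2]\\ \sin[X/2]&\sinh[X/2]\end{pmatrix}+\big(1-\sinh\tfrac12\big)I.$$
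> 3. Set $v=(\xi_1,\dots,\xi_n)$ and $z=(\xi'_1,\dots,\xi'_n)$.
> 4. Call SCALE$(\xi_0v)$ and MIX$(y,v,z)$.

**Lemma 2.3.** *If* FOLLOW$(y)$ *is called on a random vector $y\in[-1,1]^n$, then*

$$\mathbb E\langle y,x^*\rangle_w\le66\theta+109\Delta+5\,|\mathbb EQ(y)|.$$

**Corollary 2.4.** *Let $\tilde y\in[-1,1]^n$ have pairwise independent coordinates, with $\mathbb E\tilde y_i=\beta_ix_i^*$ and $\beta_i\ge0$. If* FOLLOW$(\tilde y/10)$ *is called, then $\sum_iw_i\beta_i\le2180(\theta+\Delta)$.*

The last subroutine uses no advice. For an integer $B\ge1$, let $U_B=\{i:occ(i)\le B\}$. Define symmetric $n\times n$ matrices $A_1,\dots,A_n$ by

$$(A_i)_{ab}=\begin{cases}\operatorname{sgn}T_{\{i,a,b\}}&\text{if }i\in U_B,\ i,a,b\text{ are distinct, and }|T_{\{i,a,b\}}|\ge w_i/(2B),\\ 0&\text{otherwise.}\end{cases}$$

> **Algorithm 2** LOW$(B)$
>
> 1. Set $t=1/(4\sqrt B)$. Sample independent standard Gaussian vectors $g,g'\in\mathbb R^n$.
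> 2. Set $u_i=\sin(t\,g^\top A_ig')$, $v_i=\sin g_i$ and $z_i=\sin g'_i$. Call MIX$(u,v,z)$.
> 3. For all $j\ne k$ compute
> $$R_{jk}=\tfrac12\operatorname{tr}\Big[\big(I-t^2(A_j+A_k)^2\big)^{-1}-\big(I-t^2(A_j-A_k)^2\big)^{-1}\Big].$$
> 4. Set $\hat y_i=w_i^{-1}\sum_{C\ni i}w_Cs_CR_{jk}$, where $j,k$ are the other variables of $C$.
> 5. Call FOLLOW$(\hat y/5)$.

**Lemma 2.5.** *If* LOW$(B)$ *is called, then $w(U_B)/\sqrt B\le5\cdot10^4\,(\theta+\Delta)$.*

### 2.1 The Main Algorithm

A small example illustrates steps 3 and 4 of LOW. Take the clauses $(x_1\vee x_4\vee x_5)$, $(x_2\vee x_4\vee x_5)$ and $(x_1\vee x_2\vee x_3)$. The shared pair $\{4,5\}$ makes $u_1$ and $u_2$ correlated, which is costly in the third clause. But if none of the three clauses is even, multiplying their parity equations gives $x_3^*=1$. The same shared pair contributes to $R_{12}$ and pushes $\hat y_3$ towards this value.

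The main algorithm tries every threshold $B$. It takes only one advice bit from each clause, so the votes of different variables are independent.

> **Algorithm 3** MAXE3SAT-SQRT
>
> 1. Assign to each variable $i$ a set of $\lfloor occ(i)/3\rfloor$ clauses containing it, using no clause twice. If the set has positive even size, discard one of its clauses.
> 2. Let $\tilde y_i$ be the majority of the bits $\tilde x_i(C)$ over this set, or $0$ if the set is empty.
> 3. Start with the pool $\{0\}$. Call PARITY and FOLLOW$(\tilde y/10)$.
> 4. Call LOW$(B)$ for $B=1,\dots,m$.
> 5. Round a point of the pool with the largest value of $F$, and return the result.

**Proof Sketch of the Main Theorem 1.3.** Take $B\approx1/\varepsilon$. Variables outside $U_B$ have votes of bias $\Omega(\sqrt\varepsilon)$, so Corollary 2.4 and Lemma 2.5 together give $\theta+\Delta=\Omega(\sqrt\varepsilon)$. Lemma 2.2 turns this into $\eta+\Delta=\Omega(\sqrt\varepsilon)$. Thus either the optimum is noticeably below $1$, or our value is noticeably above $7/8$. Appendix C gives the full proof.

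## 3 CONCLUSION AND OPEN PROBLEMS

Clause advice gives a $7/8+\Omega(\sqrt\varepsilon)$ approximation for weighted Max-E3SAT, and label advice gives $7/8+\Omega(\varepsilon)$. Both results rest on a rounding procedure whose gain is linear in the correlation between the prediction and the optimum. Three questions remain.

1. Is $\sqrt\varepsilon$ optimal among all polynomial-time algorithms? Under the hypothesis of Theorem 1.6, the best exponent lies in $[1/3,1/2]$. Theorem 1.5 suggests that it is $1/2$.
2. Is the linear gain for label advice optimal?
3. What is the best gain for Max-E$k$SAT with $k\ge4$? Our reduction to parity equations is specific to three literals.

## REFERENCES

A. Aamand, J. Y. Chen, S. Gollapudi, S. Silwal, and H. Wu. Improved approximations for hard graph problems using predictions. arXiv:2505.23967, 2025.

E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30(3), 2020.

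N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.

Anonymous. Using clause predictions for learning-augmented constraint satisfaction. Manuscript under double-blind review, n.d.

I. Attias, X. Gao, and L. Reyzin. Learning-augmented algorithms for Boolean satisfiability. arXiv:2505.06146, 2025.

B. Barak, A. Moitra, R. O'Donnell, P. Raghavendra, O. Regev, D. Steurer, L. Trevisan, A. Vijayaraghavan, D. Witmer, and J. Wright. Beating the random assignment on constraint satisfaction problems of bounded degree. In *APPROX/RANDOM*, 2015.

V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. In *NeurIPS*, 2024.

Y. Dong, P. Peng, A. Vakilian, S. Velusamy, and X. Xu. Learning-augmented streaming algorithms for approximating Boolean Max-CSPs. arXiv:2610.19460, 2026.

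U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

S. Ghoshal, K. Makarychev, and Y. Makarychev. Constraint satisfaction problems with advice. In *SODA*, 2025.

J. Håstad. On bounded occurrence constraint satisfaction. *Information Processing Letters*, 74(1–2), 2000.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing*, 38(4), 2008.

P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31(1), 1979.

Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2(1), 2020.

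T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50(3), 2022.

Z. Zhu, J. Ren, and Q. Liu. The sum-of-squares degree of random $k$-XOR. arXiv:2612.32897, 2026.

## A OTHER RELATED WORKS

Cohen-Addad et al. (2024) treat high-degree and low-degree vertices separately for Max-Cut with label advice. Aamand et al. (2025) do so for several graph problems with predictions attached to edges, the graph analogue of clause advice.

Ghoshal et al. (2025) use label advice to reduce Max-3-Lin to Max-2-Lin. They obtain nearly optimal solutions for nearly satisfiable instances whose average degree is at least of order $\varepsilon^{-6}$. Our Lemma 2.3 has a more modest conclusion and no degree assumption. Dong et al. (2026) use noisy predictions to estimate the values of CSPs in the streaming model.

Theorem 1.5 is in the spirit of the low-degree estimation bounds of Schramm & Wein (2022). Its proof compares noise with erasures, as do the information-percolation bounds of Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020). Theorem 1.6 follows Ghoshal et al. (2025) in removing the advice at an exponential cost.

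## B OMITTED PRELIMINARIES

We use Sheppard's formula: two jointly Gaussian standard variables with correlation $\rho$ have signs with correlation $\frac2\pi\arcsin\rho$. We also need two elementary computations.

**Lemma B.1.** *Let $q$ be odd, and let $\nu_1,\dots,\nu_q$ be independent signs of mean $\varepsilon\ge0$. Their majority has mean at least $\frac13\min(1,\varepsilon\sqrt q)$.*

*Proof.* Write $q=2r+1$ and let $\beta(\varepsilon)$ be the mean. A bit is pivotal exactly when the others are tied. Hence $\beta(0)=0$ and

$$\beta'(\varepsilon)=q\binom{2r}{r}4^{-r}(1-\varepsilon^2)^r\ge0.$$

We have $q\binom{2r}r4^{-r}\ge\sqrt{q/2}$. This is clear for $r=0$, and for $r\ge1$ it follows from $\binom{2r}r\ge4^r/(2\sqrt r)$. If $\varepsilon\le1/\sqrt q$, then $(1-\varepsilon^2)^r\ge1-r/q\ge1/2$. So $\beta'\ge\sqrt q/3$ on $[0,1/\sqrt q]$, and integration finishes the proof. □

**Lemma B.2.** *Let $A$ be a real symmetric matrix and $N=(I+A^2)^{-1}$. For independent standard Gaussian vectors $g,g'$,*

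$$\mathbb E\cos(g^\top Ag')=\sqrt{\det N},$$

$$\mathbb E\big[\sin(g^\top Ag')\sin g_a\sin g'_b\big]=\sqrt{\det N}\;e^{-(N_{aa}+N_{bb})/2}\,\sin\big((NA)_{ab}\big).$$

*Proof.* Let $p,q$ be real vectors. Integrate first over $g'$ and then over $g$, using $ANA=I-N$:

$$\begin{aligned}\mathbb E\,e^{\mathrm i(g^\top Ag'+p^\top g+q^\top g')}&=\mathbb E\,e^{-\|Ag+q\|^2/2+\mathrm ip^\top g}\\&=\sqrt{\det N}\,\exp\Big(\tfrac12(\mathrm ip-Aq)^\top N(\mathrm ip-Aq)-\tfrac12\|q\|^2\Big)\\&=\sqrt{\det N}\,\exp\Big(-\tfrac12p^\top Np-\tfrac12q^\top Nq-\mathrm i\,p^\top NAq\Big).\end{aligned}$$

The first identity is the case $p=q=0$. For the second, substitute

$$\sin g_a\sin g'_b=-\frac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'e^{\mathrm i(\sigma g_a+\sigma'g'_b)}$$

into $\mathbb E[e^{\mathrm ig^\top Ag'}\sin g_a\sin g'_b]$ and take imaginary parts. □

**Numerical precision.** We describe the algorithms in exact real arithmetic. Solving the SDPs and sampling in time polynomial in the input size and $1/\zeta$ changes each inequality of Section 2 by $O(\zeta)$. Lemmas 2.2 and 2.5 with $B=m$ then give $\eta+\Delta\ge\Omega(1/\sqrt m)-O(\zeta)$.

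Take $\zeta$ to be a sufficiently small multiple of $1/m$. The errors are then an arbitrarily small constant fraction of $\eta+\Delta$, and the slack in the constants of Appendix C absorbs them.

## C OMITTED PROOF OF MAIN THEOREM 1.3

*Proof of Theorem 1.3.* Any set $S$ of variables meets at least $\sum_{i\in S}occ(i)/3$ clauses. By Hall's theorem, the assignment in step 1 of Algorithm 3 exists, and bipartite matching finds it. The rest of the algorithm consists of $m+2$ SDPs and polynomially many matrix operations and samples. It therefore runs in polynomial time.

The output $x$ satisfies

$$\mathbb E\,\mathrm{val}(x)\ \ge\ \frac78+\frac\Delta8\ \ge\ \frac78\,\mathrm{val}(x^*)+\frac{\eta+\Delta}8\ \ge\ \frac78\,\mathrm{val}(x^*)+\frac{\theta+\Delta}{88}.\tag{2}$$

The last step uses $\theta+\Delta\le11(\eta+\Delta)$, which follows from Lemma 2.2.

Let $B=\min(m,6\lceil1/\varepsilon\rceil)$, so $B\le12/\varepsilon$. By Lemma 2.5,

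$$\sqrt\varepsilon\;w(U_B)\le\sqrt{12}\cdot5\cdot10^4\,(\theta+\Delta).\tag{3}$$

The votes $\tilde y_i$ use disjoint sets of clauses, so they are independent. Write $\mathbb E\tilde y_i=\beta_ix_i^*$, where $\beta_i\ge0$.

If $i\notin U_B$, then $B<m$ and hence $occ(i)>6\lceil1/\varepsilon\rceil$. The vote for $i$ then uses an odd number of bits that is at least $2\lceil1/\varepsilon\rceil-1\ge1/\varepsilon$. Lemma B.1 gives $\beta_i\ge\sqrt\varepsilon/3$. By Corollary 2.4,

$$\sqrt\varepsilon\,\big(3-w(U_B)\big)\le6540\,(\theta+\Delta).\tag{4}$$

Adding (3) and (4) gives $3\sqrt\varepsilon\le2\cdot10^5(\theta+\Delta)$. Since $\mathrm{val}(x^*)\le1$, inequality (2) yields

$$\mathbb E\,\mathrm{val}(x)\ge\Big(\frac78+10^{-7}\sqrt\varepsilon\Big)\mathrm{val}(x^*).\qquad\square$$

*Proof of Theorem 1.4.* Run steps 3–5 of Algorithm 3 with $\tilde y=\tilde x$. Corollary 2.4 applies with every $\beta_i=\varepsilon$ and gives $3\varepsilon\le2180(\theta+\Delta)$. The claim follows from (2), because $3/(88\cdot2180)>10^{-5}$. □

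## D OMITTED PROOFS OF SECTION 2

### D.1 Scaling, Mixing and Parity

*Proof of Lemma 2.1.* Every random point that the algorithm adds to the pool has expected $F$-value at most $\Delta$. For (a), use the identities

$$F(-v)+8F(v/2)=3H(v),\qquad F(-v)+27F(v/3)=4\big(2L(v)+Q(v)\big).$$

They give $\mathbb EH(v)\le3\Delta$ and $\mathbb E[2L(v)+Q(v)]\le7\Delta$. The bound on $Q$ follows from $Q=2H-(2L+Q)$.

For (b), choose $\sigma,\sigma'$ uniformly. The signs $\sigma,\sigma',\sigma\sigma'$ have mean zero and are pairwise independent. A product of three of them has mean $1$ if the three are distinct, and mean $0$ otherwise. So the average of $F$ over the four points is

$$\frac{Q(u)+Q(v)+Q(z)}9+\frac{\mathcal T(u,v,z)}{27}.\qquad\square$$

The next two proofs share two observations.

First, let $X^*=(1,x^*)(1,x^*)^\top\in\mathcal E$. If $\ell_i=s_{C,i}x_i^*$ are the literal values in $C$, then $e_{C,i}(X^*)=\ell_i(1-\ell_i\ell_j\ell_k)$. This equals $2\ell_i$ for an even clause and $0$ otherwise. Clauses with two true literals have weight $\theta-\eta$, and clauses with none have weight $\eta$. Therefore

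$$V(X^*)=6\theta,\qquad\sum_Cw_C\sum_{i\in C}e_{C,i}(X^*)=2(\theta-\eta)-6\eta.\tag{5}$$

Second, suppose random signs $\xi_0,\dots,\xi_n$ satisfy $\mathbb E\xi_a\xi_b=h(X_{ab})$ for $a\ne b$, where $h$ is odd and differentiable on $[-1,1]$. By the mean value theorem, there are $\rho_{C,i}\in[-1,1]$ with

$$\begin{aligned}\mathbb EH\big(\xi_0\cdot(\xi_1,\dots,\xi_n)\big)&=\sum_Cw_C\sum_{i\in C}\big[h(s_{C,i}X_{0i})-h(s_{C,j}s_{C,k}X_{jk})\big]\\&=\sum_Cw_C\sum_{i\in C}h'(\rho_{C,i})\,e_{C,i}(X).\end{aligned}\tag{6}$$

*Proof of Lemma 2.2.* By (5), the SDP in PARITY has optimum at least $\theta-8\eta$. Its rounding has $h(\rho)=\frac2\pi\arcsin(\rho/2)$, for which

$$1\le\pi h'(\rho)\le2/\sqrt3<7/6.$$

Hence $h'(\rho)\,e\ge(e-|e|/6)/\pi$ for every real $e$. By (6) and Lemma 2.1(a), $(\theta-8\eta)/\pi\le3\Delta$. The lemma follows since $3\pi<10$. □

### D.2 Following a Prediction

*Proof of Lemma 2.3.* The block matrix in step 2 of FOLLOW equals

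$$\sum_{r\ge0}\frac{2^{-(2r+1)}}{(2r+1)!}\begin{pmatrix}1&(-1)^r\\(-1)^r&1\end{pmatrix}\otimes X^{\circ(2r+1)},$$

where $X^{\circ l}$ is the entrywise power. It is positive semidefinite by the Schur product theorem. After adding $(1-\sinh\frac12)I$ it has unit diagonal, so it is a correlation matrix.

Condition on $y$ and $X$. Sheppard's formula gives $\mathbb Ev_jz_k=X_{jk}/\pi$. The definition of $e_{C,i}$ gives $s_CX_{jk}=X_{0i}-s_{C,i}e_{C,i}(X)$. Since $|y_i|\le1$,

$$\mathbb E[\mathcal T(y,v,z)\mid y,X]=\frac2\pi\sum_Cw_C\sum_{i\in C}y_is_CX_{jk}\ge\frac2\pi\Big(\sum_iw_iy_iX_{0i}-V(X)\Big).$$

The signs $\xi_0,\dots,\xi_n$ satisfy (6) with $h(\rho)=\frac2\pi\arcsin\sinh(\rho/2)$. On $[-1,1]$,

$$0\le h'\le\frac{\cosh(1/2)}{\pi\sqrt{1-\sinh^2(1/2)}}<\frac12.$$

So $\mathbb E[H(\xi_0v)\mid y,X]\ge-V(X)/2$.

Now remove the conditioning. Since $Q(\xi_0v)=Q(v)$, Lemma 2.1(a) gives $\mathbb EQ(v)\ge-\mathbb EV(X)-7\Delta$. The same bound holds for $z$, which has the same distribution as $v$. Substituting these bounds into Lemma 2.1(b) gives

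$$69\Delta\ge3\,\mathbb EQ(y)+\frac2\pi\,\mathbb E\Big[\sum_iw_iy_iX_{0i}-(1+3\pi)V(X)\Big].$$

We have $1+3\pi<11$, and $X^*$ is feasible for the SDP. By (5), the expression in brackets is therefore at least $\langle y,x^*\rangle_w-66\theta$. The lemma follows from $69\pi/2<109$ and $3\pi/2<5$. □

*Proof of Corollary 2.4.* Let $b=\sum_iw_i\beta_i$. By pairwise independence and (1),

$$|\mathbb EQ(\tilde y)|=|Q(\mathbb E\tilde y)|\le\sum_iw_i\beta_i^2\le b.$$

Lemma 2.3 gives $b/10\le66\theta+109\Delta+b/20$. Hence $b\le1320\theta+2180\Delta$. □

### D.3 Infrequent Variables

*Proof of Lemma 2.5.* Each $A_i$ has at most $2B$ nonzero entries, and $t^2B=1/16$. Bounding the operator norm by the Frobenius norm gives

$$t^2\|A_i\|^2\le t^2\operatorname{tr}A_i^2\le\tfrac18,\qquad t^2\|A_j\pm A_k\|^2\le\tfrac12.$$

So the inverses in LOW exist, and all the matrix series below converge.

**Step 1: the cubic gain.** We show that

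$$\mathbb E\,\mathcal T(u,v,z)\ge\frac t7\,w(U_B)-\theta.\tag{7}$$

Fix $i\in U_B$ and put $N=(I+t^2A_i^2)^{-1}$. Then $e^{-1/8}\le\det N\le1$ and $0\le N_{aa}\le1$. By Lemma B.2,

$$\mathbb Eu_iv_az_b=\Gamma_{ab}\sin\rho_{ab},\qquad e^{-17/16}\le\Gamma_{ab}\le1,\qquad\rho_{ab}=\sum_{r\ge0}(-1)^rt^{2r+1}(A_i^{2r+1})_{ab}.$$

A walk of length $2r+1$ from $a$ to $b$ is determined by its $r$ even-numbered steps. Hence $|(A_i^{2r+1})_{ab}|\le(2B)^r$, and

$$|\rho_{ab}-t(A_i)_{ab}|\le t\sum_{r\ge1}8^{-r}=t/7.$$

There are two cases.

- If $(A_i)_{ab}=0$, then $|\mathbb Eu_iv_az_b|\le t/7$.
- If $(A_i)_{ab}\ne0$, then $6t/7\le(A_i)_{ab}\,\rho_{ab}\le2/7$. On $[0,2/7]$ we have $e^{-17/16}\sin\rho\ge e^{-17/16}\rho(1-\rho^2/6)\ge\rho/3$. So $(A_i)_{ab}\,\mathbb Eu_iv_az_b\ge2t/7$.

Next, $\sum_{S\ni i}|T_S|\ge\sum_{S\ni i}T_S(x^*)^S=w_i-2\theta_i$. At most $B$ of these coefficients are nonzero. Those below the cutoff $w_i/(2B)$ therefore have total absolute value at most $w_i/2$. The others have total absolute value at least $w_i/2-2\theta_i$.

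Each triple containing $i$ corresponds to two ordered pairs $(a,b)$. So the terms of $\mathbb E\mathcal T$ containing $u_i$ sum to at least

$$2\Big[\frac{2t}7\Big(\frac{w_i}2-2\theta_i\Big)-\frac t7\cdot\frac{w_i}2\Big]=\frac t7w_i-\frac{8t}7\theta_i.$$

For $i\notin U_B$ we have $u_i=0$. Summing over $i$, with $\sum_i\theta_i=3\theta$ and $t\le1/4$, proves (7).

**Step 2: walks bound the quadratic loss.** Fix $j\ne k$. A *$(j,k)$-walk of length $2r$*, for $r\ge1$, is a sequence $a_0,a_1,\dots,a_{2r}=a_0$ with labels $l_1,\dots,l_{2r}\in\{j,k\}$ such that:

- every entry $(A_{l_p})_{a_{p-1}a_p}$ is nonzero;
- each of the two labels is used an odd number of times.

Its *sign* is the product of these entries, and its *mass* is $t^{2r}$. Let $\kappa_{jk}$ be the total mass of all $(j,k)$-walks.

There are $2^{2r-1}$ admissible label sequences. Given the labels, the $r$ odd-numbered steps determine the walk. Hence

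$$\kappa_{jk}\le\sum_{r\ge1}t^{2r}\,2^{2r-1}(2B)^r=\tfrac12.$$

Expanding the matrix powers shows that the signs of the walks of length $2r$ sum to

$$\tau_r=\tfrac12\operatorname{tr}\big[(A_j+A_k)^{2r}-(A_j-A_k)^{2r}\big].$$

Consequently

$$R_{jk}=\sum_{r\ge1}t^{2r}\tau_r,\qquad|R_{jk}|\le\kappa_{jk}\le\tfrac12.\tag{8}$$

Let $\lambda_\pm=\log\det(I+t^2(A_j\pm A_k)^2)\ge0$. The product formula for sines and Lemma B.2 give $\mathbb Eu_ju_k=\frac12(e^{-\lambda_-/2}-e^{-\lambda_+/2})$. Therefore

$$|\mathbb Eu_ju_k|\le\frac14|\lambda_+-\lambda_-|=\frac12\Big|\sum_{r\ge1}\frac{(-1)^{r+1}}r\,t^{2r}\tau_r\Big|\le\frac{\kappa_{jk}}2.$$

Put $K=\sum_Cw_C\sum_{i\in C}\kappa_{jk}$. Then $|\mathbb EQ(u)|\le K/2$. Each of $v$ and $z$ has independent centered coordinates, so $\mathbb EQ(v)=\mathbb EQ(z)=0$. By Lemma 2.1(b) and (7),

$$\frac{w(U_B)}{28\sqrt B}\le\theta+27\Delta+\frac32K.\tag{9}$$

**Step 3: the same walks predict $x^*$.** Call an entry of $A_i$ *wrong* if $(A_i)_{ab}=-x_i^*x_a^*x_b^*$. In that case $S=\{i,a,b\}$ satisfies $T_S(x^*)^S\le-w_i/(2B)$. So the even clauses on $S$ have weight at least $w_i/(2B)$. Each triple gives two entries, so the number $b_i$ of wrong entries of $A_i$ satisfies

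$$b_i\le4B\,\theta_i/w_i.$$

A $(j,k)$-walk with no wrong entry has sign $x_j^*x_k^*$. Indeed, the factors $x^*_{a_p}$ cancel in pairs, and each label occurs an odd number of times.

To specify a walk of length $2r$ that uses a wrong entry, choose:

- a position for that entry, in $2r$ ways;
- the entry and its label, in $b_j+b_k$ ways;
- the remaining labels, in $2^{2r-2}$ ways;
- the other $r-1$ steps whose positions have the same parity, in at most $(2B)^{r-1}$ ways.

These walks therefore have total mass at most

$$\sum_{r\ge1}t^{2r}\cdot2r(b_j+b_k)(8B)^{r-1}=8t^2(b_j+b_k)\le2\Big(\frac{\theta_j}{w_j}+\frac{\theta_k}{w_k}\Big).$$

By (8), it follows that

$$R_{jk}\,x_j^*x_k^*\ge\kappa_{jk}-4\Big(\frac{\theta_j}{w_j}+\frac{\theta_k}{w_k}\Big).$$

Each variable of a clause belongs to two of its three pairs, so

$$\sum_Cw_C\sum_{i\in C}R_{jk}\,x_j^*x_k^*\ge K-8\sum_i\theta_i=K-24\theta.$$

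By the definition of $\hat y$,

$$\langle\hat y,x^*\rangle_w=\sum_Cw_C\,s_C(x^*)^C\sum_{i\in C}R_{jk}\,x_j^*x_k^*.$$

The factor $s_C(x^*)^C$ is $-1$ only on even clauses. Each inner sum has absolute value at most $3/2$. Hence

$$\langle\hat y,x^*\rangle_w\ge K-27\theta.\tag{10}$$

**Step 4: bounding $K$.** By (8), $|\hat y_i|\le1/2$ and $\sum_iw_i|\hat y_i|\le K$. Thus (1) gives $|Q(\hat y)|\le K/2$. Apply Lemma 2.3 to $\hat y/5$ and use (10):

$$\frac{K-27\theta}5\le66\theta+109\Delta+\frac K{10}.$$

So $K\le714\theta+1090\Delta$. Substituting into (9),

$$\frac{w(U_B)}{\sqrt B}\le28\,(1072\,\theta+1662\,\Delta)\le5\cdot10^4\,(\theta+\Delta).\qquad\square$$

## E HARDNESS FOR LOW-DEGREE ALGORITHMS

*Proof of Theorem 1.5.* Let $d=\lfloor1/(100\varepsilon)\rfloor$, $M=dn$ and $D=\varepsilon^2n/10$. Note that $d\ge1/(200\varepsilon)$. Independently sample a uniform $x^*$ and uniform ordered triples $S_0,S_1,\dots,S_M$ of distinct variables. The triple $S_0$ is used only in the analysis.

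For $1\le l\le M$, put $c_l=(x^*)^{S_l}$. Include the four clauses on $S_l$ with signs $(\sigma,\sigma',\sigma\sigma'c_l)$, where $\sigma,\sigma'=\pm1$. Their linear and quadratic terms cancel, so

$$F(x)=\frac1M\sum_{l=1}^Mx^{S_l}(x^*)^{S_l}.$$

In particular, $x^*$ satisfies the formula. Let $x$ be the algorithm's output.

**Step 1: reduction to a fresh triple.** For fixed $z\in\{\pm1\}^n$, the variable $\frac1M\sum_{l\ge1}z^{S_l}-\mathbb E_{S_0}z^{S_0}$ is centered and subgaussian with variance proxy $1/M$. Its maximum over $z$ has expectation at most $\sqrt{2n\ln2/M}\le20\sqrt\varepsilon$. Taking $z_i=x_ix_i^*$ gives

$$\mathbb EF(x)\le20\sqrt\varepsilon+\mathbb E\big[x^{S_0}(x^*)^{S_0}\big].\tag{11}$$

**Step 2: from noise to erasures.** Fix all the triples. Let $f$ be the expectation of $x^{S_0}$ over the algorithm's randomness. It is bounded by $1$ in absolute value, and it is a multilinear polynomial of degree at most $D$ in the $c_l$ and the advice.

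Write each advice bit as the corresponding $x_i^*$ times a noise sign $\nu_a$. The $\nu_a$ are independent of each other and of $x^*$, and have mean $\varepsilon$. Substituting, we can write $f=\sum_S(x^*)^Sf_S(\nu)$ with each $f_S$ multilinear. Put $P=f_{S_0}$. Orthogonality in $x^*$ gives

$$\mathbb E\big[f\cdot(x^*)^{S_0}\big]=\mathbb EP(\nu),\qquad\mathbb EP(\nu)^2\le1.$$

Let the $\nu'_a$ be independent, equal to $1/\varepsilon$ with probability $\varepsilon^2$ and to $0$ otherwise. They have the same first two moments as the $\nu_a$. Since $P$ is multilinear, $P(\nu')$ has the same first two moments as $P(\nu)$. By Cauchy–Schwarz, $(\mathbb EP(\nu))^2\le\Pr[P(\nu')\ne0]$.

Averaging over the triples and applying Jensen's inequality,

$$\mathbb E\big[x^{S_0}(x^*)^{S_0}\big]\le\sqrt{\Pr[P(\nu')\ne0]},\tag{12}$$

where the probability now includes the choice of triples.

**Step 3: counting.** Mark an index $l\ge1$ if $\nu'_a\ne0$ for at least one of its twelve advice positions. Let $W$ be the union of the marked triples, and put $p=\varepsilon/2$. The number of marked indices is binomial with mean at most $12\varepsilon^2M\le0.12\,\varepsilon n$. Hence $|W|\le pn$ with probability $1-o(1)$.

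Condition on the marks and the marked triples, with $|W|\le pn$. The other triples remain independent and uniform.

If $P(\nu')\ne0$, some monomial of $f$ contributing to $P$ uses only advice about variables in $W$. Let $J$ be the set of unmarked indices $l$ for which $c_l$ occurs in that monomial. Then $|J|\le D$, and each variable outside $W$ occurs an even number of times in the triples $S_l$ with $l\in J\cup\{0\}$.

Call the three positions of a triple its *slots*. In these triples, pair up the slots holding each variable outside $W$. The pairs define a multigraph on $J\cup\{0\}$. Suppose the component of $0$ has $k+1$ indices and $k+q$ pairs, where $k\le D$ and $q\ge0$. Its $k+3-2q$ unpaired slots all hold variables of $W$.

We count the possible components, each described by its indices and its pairs of slots.

- Encode a spanning tree in breadth-first order from $0$. For each index, record the slots leading to its children. For each child, record its index and its entry slot. This gives at most $8^{k+1}(3M)^k$ choices.
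- The other $q$ pairs lie among the remaining $k+3$ slots. This gives at most $2^{k+3}(k+3)^q$ choices.

If all slots were independent and uniform, a given component would be realized with probability at most $n^{-k-q}p^{k+3-2q}$. Requiring distinct variables within each triple costs a factor of at most $2^{k+1}$ when $n\ge6$. A union bound gives

$$\Pr[P(\nu')\ne0]\le o(1)+128p^3\sum_{0\le k\le D}(96dp)^k\sum_{q\ge0}\Big(\frac{k+3}{p^2n}\Big)^q.$$

Here $96dp\le1/2$, and $(D+3)/(p^2n)\le1/2$ for large $n$. The right side is therefore at most $512p^3+o(1)=64\varepsilon^3+o(1)$.

By (11) and (12), for large $n$,

$$\mathbb EF(x)\le20\sqrt\varepsilon+8\varepsilon^{3/2}+o(1)\le24\sqrt\varepsilon.$$

So some fixed choice of the triples and of $x^*$ has $\mathbb E\,\mathrm{val}(x)\le7/8+3\sqrt\varepsilon$. □

## F HARDNESS OF MAX-E3SAT WITH CLAUSE ADVICE

*Proof of Theorem 1.6.* Suppose an algorithm has expected approximation factor $7/8+\gamma$, where $\gamma=\Lambda\varepsilon^{1/3}\le1/8$. Put $d=\lceil2/\gamma^2\rceil\le3/\gamma^2$, and consider formulas with $m=dn$ clauses. Call a run *successful* if its output has value at least $7/8+\gamma/2$. Since values are at most $1$, a run on a satisfiable formula with genuine advice succeeds with probability at least $\gamma/2$.

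Now run the algorithm on uniformly random advice. The density of genuine independent advice with respect to the uniform distribution has second moment $(1+\varepsilon^2)^{3m}$. By Cauchy–Schwarz, a run on a satisfiable formula still succeeds with probability at least

$$\frac{\gamma^2}4\,e^{-3\varepsilon^2m}.$$

Repeat $\lceil8\gamma^{-2}e^{3\varepsilon^2m}\rceil$ times, and accept if some run succeeds. Every satisfiable formula is then accepted with probability at least $1-e^{-2}>2/3$.

By Hoeffding's inequality and a union bound, a uniformly random formula has an assignment of value at least $7/8+\gamma/2$ with probability at most

$$2^ne^{-\gamma^2m/2}\le(2/e)^n.$$

So the procedure refutes density $d$.

Finally, $\varepsilon^2=\gamma^6/\Lambda^6\le27/(\Lambda^6d^3)$. The running time is therefore

$$\exp\Big(\frac{81\,n}{\Lambda^6d^2}\Big)\,\mathrm{poly}(n).$$

Choose $\Lambda$ with $81/\Lambda^6\le c_0$. Since $d\to\infty$ as $\varepsilon\to0$, this contradicts the assumption for all sufficiently small $\varepsilon$. □
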